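# THE PRICE OF CROSS-VALIDATING THE LASSO IN BEST-ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When competing systems have high-dimensional features, a LASSO with a well-chosen regularization parameter can make the probability of false selection decay faster than it does under least squares. We ask what happens to the decay rate when the parameter is chosen by $V$-fold cross-validation. We assume Gaussian noise, linearly independent feature vectors, a static allocation, and folds stratified by system. The cross-validated LASSO then never improves on the least-squares rate. Under a common noise variance, it retains at least the fraction $(V-1)^2/(V^2+1)$ of that rate, and this constant is the best possible with four or more systems. With three or more systems, almost every design suffers a strict loss on an open set of parameters. Finally, near a generic tie between two systems, the one-standard-error rule makes the rate quartic rather than quadratic in the gap whenever shrinkage favors the runner-up.

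## 1 INTRODUCTION

In fixed-budget best-arm identification, a decision maker spends $T$ samples on $K$ stochastic systems and then names the one that appears to have the largest mean. Under a static allocation and Gaussian noise, selecting the largest sample mean fails with a probability that decays exponentially in $T$. The decay rate is a standard measure of performance (Glynn and Juneja 2004).

Ahn, Shin, and Zheng (2024) study this problem when the means are linear in $d\gg K$ features. They characterize the decay rate of selection by the LASSO (Tibshirani 1996) and show that a fixed, positive regularization parameter can raise it above the least-squares rate. The best parameter, however, depends on the unknown means.

In practice, the parameter is usually chosen by cross-validation. What is the decay rate of the resulting procedure? In a typical large sample, cross-validation regularizes very little, so one might expect it to reproduce the least-squares rate. The rate is determined by atypical samples, though. The folds may disagree by chance, cross-validation may respond by shrinking heavily, and the shrinkage may overturn a ranking that the sample means had right. This can be exponentially more likely than an error by the sample means themselves.

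We make three contributions, all for Gaussian noise, linearly independent feature vectors, a static allocation, and stratified folds. First, we determine the worst-case loss. The rate never exceeds that of least squares. It is at least the rate that least squares would have if every variance were increased by $2V/(V-1)^2$ times the largest variance. Under a common variance, this gives

$$\frac{(V-1)^2}{V^2+1}\le\frac{\text{rate of the cross-validated LASSO}}{\text{rate of least squares}}\le 1,$$

and the constant on the left is sharp for all $V\ge2$ and $K\ge4$. The corresponding constant for ridge regression is $(1-1/V)^2$. Second, for $K\ge3$ and almost every design, we show that least squares is strictly better on an open set of parameters. Third, we find the leading term of the rate of the one-standard-error rule near a generic two-way tie. On one side of the tie, it is of fourth order in the gap.

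Within best-arm identification, the closest work is Ahn, Shin, and Zheng (2024), whose rate theorem concerns a deterministic regularization parameter. Yavas and Tan (2024) bound the error probability of a two-phase LASSO procedure that is tuned using the sparsity level and the smallest nonzero coefficient. Li and Wan (2026) show that learning the rate-optimal *allocation* can destroy exponential decay. In our setting, the allocation is fixed and the loss comes from learning the penalty. The absence of a gain over least squares is an instance of the change-of-measure principle for consistent procedures (Kaufmann et al. 2016). Our new results concern the existence and size of the loss.

The statistical literature on the cross-validated LASSO establishes risk consistency (Homrighausen and McDonald 2017), error bounds up to constant or logarithmic factors (Chetverikov et al. 2021), proportional asymptotics (Miolane and Montanari 2021), and root-$n$ consistency in fixed dimension (Choudhury and Das 2025). Like Chetverikov et al. (2021), we use convexity to relate the final fit to the training fits. The one-standard-error rule is due to Breiman et al. (1984), and Chen and Yang (2021) examine its performance in estimation and variable selection. We know of no earlier result that determines a false-selection exponent for either tuning rule.

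Section 2 sets up the problem, and Section 3 exhibits the loss in a small example. Section 4 contains the theorems and their proofs. Section 5 discusses what remains open.

## 2 PROBLEM FORMULATION

We use the model of Ahn, Shin, and Zheng (2024), with Gaussian noise and an unconstrained parameter. Fix an allocation vector $\alpha$ whose entries are positive, rational, and sum to one. Throughout, $\mathbb R^K$ carries the inner product $\langle \mathbf y,\mathbf z\rangle:=\sum_k\alpha_ky_kz_k$. The norm $\|\cdot\|$, orthogonality, and subdifferentials all refer to this inner product. We write $\operatorname{avg}$ for an average over $v=1,\dots,V$.

### 2.1 Model Preliminaries

System $k$ has a known feature vector $\mathbf x_k\in\mathbb R^d$, and the design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_K)$ has rank $K$. Its rows $\mathbf f_1,\dots,\mathbf f_d\in\mathbb R^K$ are called the features. All samples are independent, and those from system $k$ follow $N(\mu_k,\sigma_k^2)$, where $\mu=\mathbf X^\top\theta_0$ and $\sigma_k>0$. The best system is unique and is labeled 1. For $k\ge2$, let

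$$\Delta_k:=\mu_1-\mu_k,\qquad s_k^2:=\frac{\sigma_1^2}{\alpha_1}+\frac{\sigma_k^2}{\alpha_k},\qquad \ell_k^2:=\frac1{\alpha_1}+\frac1{\alpha_k}.$$

We also set $\sigma_*:=\max_k\sigma_k$ and $\mathbf e:=(\sigma_1^2/\alpha_1,-\sigma_2^2/\alpha_2,0,\dots,0)^\top$.

The samples are divided into $V\ge2$ folds, each containing $\alpha_kT/V$ samples from system $k$. The budget $T$ runs through the values for which these numbers are integers. Let $\mathbf y_v$ be the vector of sample means in fold $v$, and define

$$\bar{\mathbf y}:=\operatorname{avg}\mathbf y_v,\qquad \mathbf w_v:=\frac{\bar{\mathbf y}-\mathbf y_v}{V-1},\qquad \omega^2:=\operatorname{avg}\|\mathbf w_v\|^2 .$$

The sample means outside fold $v$ are then $\bar{\mathbf y}+\mathbf w_v$, and $\sum_v\mathbf w_v=0$. Let $S_v$ be the mean squared deviation of the samples in fold $v$ from their own systems' means in that fold.

By normality, $\bar{\mathbf y}$, $\mathbf w=(\mathbf w_v)_v$, and $S_1,\dots,S_V$ are independent. Moreover, $T(V-1)^2\omega^2$ is distributed as $\sum_k\sigma_k^2Z_k$, where the $Z_k$ are independent $\chi^2_{V-1}$ variables. On the subspace where $\sum_v\mathbf w_v=0$, the pair $(\bar{\mathbf y},\mathbf w)$ has density proportional to $e^{-TJ}$, with

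$$J(\mathbf y,\mathbf w):=\frac12\sum_{k=1}^K\frac{\alpha_k}{\sigma_k^2}\Big[(y_k-\mu_k)^2+(V-1)^2\operatorname{avg}w_{v,k}^2\Big].$$

### 2.2 Cross-Validated LASSO Estimation

Given sample means $\mathbf y$, the LASSO minimizes $\frac12\|\mathbf y-\mathbf X^\top\theta\|^2+\lambda\|\theta\|_1$. Its fitted values are

$$\mathbf p_\lambda(\mathbf y)=\operatorname*{argmin}_{\mathbf p}\Big\{\tfrac12\|\mathbf y-\mathbf p\|^2+\lambda h(\mathbf p)\Big\},\qquad h(\mathbf p):=\min\{\|\theta\|_1:\mathbf X^\top\theta=\mathbf p\}.$$

The least-squares fit is $\mathbf p_0(\mathbf y)=\mathbf y$. With $\mathbf p_\infty:=0$, the fit is continuous in $(\lambda,\mathbf y)\in[0,\infty]\times\mathbb R^K$.

By linear programming duality, $h$ is the support function of the polytope $Q:=\{\mathbf u:|\langle\mathbf f_j,\mathbf u\rangle|\le1\text{ for all }j\}$. For finite $\lambda$, a vector $\mathbf p$ is the fit if and only if $\mathbf y-\mathbf p\in\lambda\,\partial h(\mathbf p)$. Equivalently, $\mathbf p=\sum_j\theta_j\mathbf f_j$ for some $\theta$ such that

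$$|\langle\mathbf f_j,\mathbf y-\mathbf p\rangle|\le\lambda\ \text{ for all }j,\qquad \langle\mathbf f_j,\mathbf y-\mathbf p\rangle=\lambda\operatorname{sign}\theta_j\ \text{ if }\theta_j\ne0. \tag{1}$$

Let $\mathbf r_v(\lambda):=\bar{\mathbf y}+\mathbf w_v-\mathbf p_\lambda(\bar{\mathbf y}+\mathbf w_v)$ be the training residual. The mean squared prediction error on fold $v$ is

$$E_v(\lambda)=S_v+\|\mathbf y_v-\mathbf p_\lambda(\bar{\mathbf y}+\mathbf w_v)\|^2=S_v+\|\mathbf r_v(\lambda)-V\mathbf w_v\|^2 .$$

The cross-validation score, measured relative to least squares, is therefore

$$\Psi(\lambda):=\operatorname{avg}\big[E_v(\lambda)-E_v(0)\big]=\operatorname{avg}\big[\|\mathbf r_v(\lambda)\|^2-2V\langle\mathbf r_v(\lambda),\mathbf w_v\rangle\big]. \tag{2}$$

For $z\in\mathbb R^V$, let $\operatorname{se}(z):=\big[\sum_v(z_v-\operatorname{avg}z)^2/(V(V-1))\big]^{1/2}$.

**Definition 1** (Tuning rules) The *cross-validated* parameter $\hat\lambda$ is the smallest minimizer of $\Psi$ on $[0,\infty]$. The *one-standard-error* parameter is the largest $\lambda\in[0,\infty]$ with $\Psi(\lambda)\le\Psi(\hat\lambda)+\hat\xi$, where $\hat\xi:=\operatorname{se}(E_1(\hat\lambda),\dots,E_V(\hat\lambda))$. In both cases, the systems are ranked by the final fit $\mathbf p_\lambda(\bar{\mathbf y})$ at the chosen parameter.

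### 2.3 Main Problem

A false selection, denoted by $\mathrm{FS}$, occurs when the final fit has $p_1\le p_k$ for some $k\ge2$. We write $\gamma_{\rm LS}$, $\gamma_{\rm CV}$, and $\gamma_{\rm 1SE}$ for $\liminf_{T\to\infty}-T^{-1}\log\mathsf P(\mathrm{FS})$ under least squares and under the two tuning rules. Our proofs give the same statements with $\limsup$ in place of $\liminf$. Define

$$\Gamma(t):=\min_{k\ge2}\frac{\Delta_k^2}{2(s_k^2+t\,\ell_k^2)},\qquad \kappa:=\frac{2V}{(V-1)^2}.$$

Then $\gamma_{\rm LS}=\Gamma(0)$ (Glynn and Juneja 2004), and $\Gamma(t)$ is the least-squares rate after $t$ is added to every variance. Our goal is to compare $\gamma_{\rm CV}$ and $\gamma_{\rm 1SE}$ with $\gamma_{\rm LS}$.

## 3 IMPACT OF DISAGREEMENT BETWEEN FOLDS

Take two systems with unit variances and equal allocation, and let $V=5$. The features are $(1,1)^\top$ and $\mathbf a=(1,-1)^\top$. They are orthonormal, so the LASSO reduces to soft thresholding. If $\mu=10\,\mathbf a$, then $\gamma_{\rm LS}=50$.

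Suppose that one fold has mean $-6\mathbf a$ and the other four have mean $4\mathbf a$. This configuration has $J=40$. Its overall mean is $2\mathbf a$, so least squares selects correctly. One training mean is $4\mathbf a$ and the other four are $1.5\mathbf a$, and hence

$$\Psi(\lambda)=\begin{cases}\lambda^2,&0\le\lambda\le1.5,\\ (\lambda^2-20\lambda+39)/5,&1.5\le\lambda\le4,\\ -5,&\lambda\ge4.\end{cases}$$

Cross-validation chooses $\hat\lambda=4$. The final fit is zero and does not separate the systems. The fit is also zero for all nearby data, so $\gamma_{\rm CV}\le40<\gamma_{\rm LS}$.

Table 1 shows how large the loss can be over all designs. The extremal examples in Section 4.2 rank the best system strictly below another, so they do not depend on how ties are counted.

Table 1: Worst-case fraction of the least-squares rate retained (common variance, $K\ge4$).

| Number of folds $V$ | 2 | 3 | 5 | 10 | 20 |
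|---|---|---|---|---|---|
| LASSO: $(V-1)^2/(V^2+1)$ | 0.200 | 0.400 | 0.615 | 0.802 | 0.900 |
| Ridge: $(1-1/V)^2$ | 0.250 | 0.444 | 0.640 | 0.810 | 0.903 |

## 4 MAIN RESULTS

We first bound the rate for all designs and show that the bound is sharp. We then turn to generic designs and to the one-standard-error rule.

### 4.1 Bounds for Every Design

The following deterministic inequality limits the amount of shrinkage that a given disagreement between folds can cause.

**Lemma 1** Let $\lambda\in[0,\infty]$ and $\mathbf r:=\bar{\mathbf y}-\mathbf p_\lambda(\bar{\mathbf y})$.

(a) If $\Psi(\lambda)\le0$, then $\|\mathbf r\|^2\le2V\omega^2$.

(b) If $\Psi(\lambda)\le\xi$ with $\xi\ge0$, then $\|\mathbf r\|\le(2V+1)\omega+\sqrt\xi$.

(c) Every training fit lies within $\sqrt V\omega$ of $\mathbf p_\lambda(\bar{\mathbf y})$.

*Proof.* The $v$-th training fit minus the final fit equals $\mathbf w_v-(\mathbf r_v-\mathbf r)$. By monotonicity of $\partial h$, its inner product with $\mathbf r_v-\mathbf r$ is nonnegative. This gives the firm nonexpansiveness inequality of Moreau (1965),

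$$\|\mathbf r_v-\mathbf r\|^2\le\langle\mathbf w_v,\mathbf r_v-\mathbf r\rangle, \tag{3}$$

which also holds at $\lambda=\infty$. It implies that both $\mathbf r_v-\mathbf r$ and $\mathbf w_v-(\mathbf r_v-\mathbf r)$ have norm at most $\|\mathbf w_v\|\le\sqrt V\omega$. This proves (c).

Put $A:=\operatorname{avg}\|\mathbf r_v\|^2$, $B:=\operatorname{avg}\langle\mathbf r_v,\mathbf r\rangle$, and $C:=\operatorname{avg}\langle\mathbf r_v,\mathbf w_v\rangle$. Since $\sum_v\mathbf w_v=0$, averaging (3) gives $A-2B+\|\mathbf r\|^2\le C$. Under the hypothesis of (a), equation (2) gives $A\le2VC$.

Let $t:=2V/(2V+1)$, so that $2V(1-t)=t$. Adding these two inequalities with weights $t$ and $1-t$ yields $A-2t(B+C)\le-t\|\mathbf r\|^2$. Therefore

$$0\le\operatorname{avg}\|\mathbf r_v-t(\mathbf r+\mathbf w_v)\|^2=A-2t(B+C)+t^2(\|\mathbf r\|^2+\omega^2)\le t^2\omega^2-t(1-t)\|\mathbf r\|^2,$$

which proves (a).

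For (b), we have $A\le2V\omega\sqrt A+\xi$, so $\sqrt A\le2V\omega+\sqrt\xi$. Finally, $\|\mathbf r\|\le\operatorname{avg}(\|\mathbf r_v\|+\|\mathbf w_v\|)\le\sqrt A+\omega$. ∎

**Theorem 1** For every design, allocation, and parameter as in Section 2, and every $V\ge2$,

$$\Gamma(\kappa\sigma_*^2)\le\gamma_{\rm CV}\le\gamma_{\rm LS}.$$

Under a common variance, the lower bound equals $\frac{(V-1)^2}{V^2+1}\gamma_{\rm LS}$. Moreover, for every budget,

$$\mathsf P(\mathrm{FS})\le\sum_{k\ge2}\exp\left\{-\frac{\big(\sqrt T\Delta_k-2\ell_k\sigma_*\sqrt K\big)_+^2}{2(s_k^2+\kappa\sigma_*^2\ell_k^2)}\right\}. \tag{4}$$

If $V$ tends to infinity with $T$, then $\gamma_{\rm CV}=\gamma_{\rm LS}$.

*Proof.* The Cauchy–Schwarz inequality gives $|z_1-z_k|\le\ell_k\|\mathbf z\|$ for all $\mathbf z$. Since $\Psi(\hat\lambda)\le\Psi(0)=0$, Lemma 1(a) shows that the final fit satisfies

$$|(p_1-p_k)-(\bar y_1-\bar y_k)|\le\ell_k\sqrt{2V}\,\omega. \tag{5}$$

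Write $\bar y_1-\bar y_k=\Delta_k-s_kG_0/\sqrt T$, with $G_0$ standard normal. We also have $\sqrt{2V}\omega\le\sigma_*\sqrt{\kappa/T}\,\|\mathbf G\|_2$ for an independent standard normal vector $\mathbf G\in\mathbb R^{K(V-1)}$. Thus $p_1\le p_k$ implies

$$s_kG_0+\ell_k\sigma_*\sqrt\kappa\,\|\mathbf G\|_2\ge\sqrt T\Delta_k .$$

The left side is Lipschitz in $(G_0,\mathbf G)$ with squared constant $s_k^2+\kappa\sigma_*^2\ell_k^2$. Its mean is at most $2\ell_k\sigma_*\sqrt K$, because $\kappa(V-1)\le4$. An $L$-Lipschitz function of a standard normal vector exceeds its mean by $x\ge0$ with probability at most $e^{-x^2/(2L^2)}$ (Boucheron et al. 2013, Theorem 5.6). This proves (4) and the lower bound on $\gamma_{\rm CV}$.

Next, Markov's inequality gives $\mathsf P(2V\omega^2\le8K\sigma_*^2/T)\ge1/2$. By (5) and independence,

$$\mathsf P(\mathrm{FS})\ge\tfrac12\,\mathsf P\big(\bar y_k-\bar y_1\ge\ell_k\sigma_*\sqrt{8K/T}\big)$$

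for every $k\ge2$. The right side has rate $\Delta_k^2/(2s_k^2)$, which proves the upper bound. Both probability bounds hold for all $V$, and $\kappa\to0$ as $V\to\infty$. The last assertion follows. ∎

**Remark 1** These proofs use only the convexity of $h$ and the inequality $\Psi(\hat\lambda)\le0$. They therefore cover ridge regression, any other finite convex penalty on the fitted values, and any finite grid of parameters that contains zero.

### 4.2 Sharpness

Call a pair $(\mathbf y,\mathbf w)$ with $\sum_v\mathbf w_v=0$ a *witness* if, for these data, every minimizer of $\Psi$ gives a final fit with $p_1<p_2$. This property does not involve $\mu$.

**Lemma 2** The witnesses form an open set, and $\gamma_{\rm CV}\le J(\mathbf y,\mathbf w)$ for every witness.

*Proof.* Take a convergent sequence of non-witnesses, each with a minimizer for which $p_1\ge p_2$. A subsequence of these minimizers converges in $[0,\infty]$. By continuity, its limit is a minimizer for the limiting data and again gives $p_1\ge p_2$. Hence the non-witnesses form a closed set. The second claim follows by integrating the Gaussian density over small balls around a witness. ∎

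**Theorem 2** Let $K\ge4$ and $V\ge2$. Fix any allocation and any variances with $\sigma_3=\sigma_4=\sigma_*$. Over designs with $d=2V+K-1$ features and parameters for which system 1 is the best,

$$\inf_{\mathbf X,\theta_0}\frac{\gamma_{\rm CV}}{\Gamma(\kappa\sigma_*^2)}=1 .$$

In particular, under a common variance, $\inf_{\mathbf X,\theta_0}\gamma_{\rm CV}/\gamma_{\rm LS}=(V-1)^2/(V^2+1)$.

Equality in Lemma 1(a) requires each $\mathbf r_v$ to be proportional to $\mathbf r+\mathbf w_v$. We arrange this at $\lambda=1$. The main work is to ensure that no other point of the regularization path scores as well.

*Proof. Step 1: the design.* Fix $\rho>0$ with $V<\rho^2<2V$, and put $\tau:=\rho^2/(\rho^2+1)$. Choose

- an orthonormal basis $\mathbf a,\mathbf c$ of the vectors supported on coordinates 1 and 2;
- an orthonormal basis $\mathbf b_3,\dots,\mathbf b_K$ of the vectors supported on the other coordinates;
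- unit vectors $\mathbf w_1,\dots,\mathbf w_V$, equally spaced on the circle in coordinates 3 and 4, so that they sum to zero.

For small $\varepsilon>0$, take the features

$$\frac{\mathbf c}{\varepsilon},\qquad \mathbf g_v:=\frac1{1+\varepsilon}\Big(\frac{\mathbf c}\varepsilon+\varepsilon\,\frac{\rho\mathbf a+\mathbf w_v}{\rho^2}\Big),\qquad \frac{\mathbf w_v}\tau,\qquad \mathbf b_k,$$

for $v=1,\dots,V$ and $k=3,\dots,K$. They span $\mathbb R^K$. Consider the data $(\mathbf y,\mathbf w)$ with $\mathbf y:=\rho\mathbf a+H\mathbf c$ and $H:=\varepsilon+\tau/\varepsilon^2$. The vector

$$\mathbf u_v:=\varepsilon\mathbf c+\tau(\rho\mathbf a+\mathbf w_v)$$

has inner product 1 with each of $\mathbf c/\varepsilon$, $\mathbf g_v$, and $\mathbf w_v/\tau$. Its inner products with the other features lie in $[-1,1]$.

*Step 2: the score has its unique minimum at $\lambda=1$.* We use (1) to examine four ranges of $\lambda$, taking $\varepsilon$ small in terms of $V$ and $\rho$.

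(i) For $1\le\lambda\le1/\tau$, we have $\mathbf r_v=\lambda\mathbf u_v$. Indeed, the corresponding fit is

$$\frac{(1+\varepsilon)(1-\lambda\tau)\rho^2}{\varepsilon}\,\mathbf g_v+(\lambda-1)\Big(\frac{\tau\rho^2}{\varepsilon^2}-\varepsilon\Big)\mathbf c,$$

and both coefficients are nonnegative. Hence $\Psi(\lambda)=\lambda^2(\varepsilon^2+\tau\rho^2)-2V\tau\lambda$. This is strictly increasing on the range because $\rho^2>V$, and

$$\Psi(1)=\varepsilon^2-\tau(2V-\rho^2).$$

(ii) For $\lambda\ge1/\tau$, the fit is $(H-\lambda\varepsilon)_+\mathbf c$ and $\mathbf r_v=\min(\lambda\varepsilon,H)\mathbf c+\rho\mathbf a+\mathbf w_v$. The inner product of this residual with any $\mathbf g_{v'}$ lies between zero and $(\lambda+\varepsilon/\tau)/(1+\varepsilon)\le\lambda$, and the other conditions in (1) are immediate. Thus $\Psi$ is nondecreasing on this range.

(iii) For $\varepsilon\le\lambda<1$, let

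$$\mathbf n:=\mathbf c+\frac{\varepsilon^2}\rho\mathbf a,\qquad \zeta:=\frac{\langle\mathbf u_v,\mathbf n\rangle}{\|\mathbf n\|^2}=\frac{\varepsilon+\tau\varepsilon^2}{1+\varepsilon^4/\rho^2}\in[\varepsilon,\varepsilon+\varepsilon^2].$$

We claim that $\mathbf r_v=\mathbf u_v-(1-\lambda)(\tau\mathbf w_v+\zeta\mathbf n)$. Every feature $\mathbf f$ other than $\mathbf c/\varepsilon$ lies in the span of $\mathbf n,\mathbf b_3,\dots,\mathbf b_K$, and the projection of $\mathbf u_v$ onto that span is $\tau\mathbf w_v+\zeta\mathbf n$. Hence $\langle\mathbf f,\mathbf r_v\rangle=\lambda\langle\mathbf f,\mathbf u_v\rangle$ for these features. For the remaining one,

$$\langle\mathbf c/\varepsilon,\mathbf r_v\rangle=1-(1-\lambda)\zeta/\varepsilon\in[\lambda-\varepsilon,\lambda].$$

The fit at $\lambda=1$ is a positive multiple of $\mathbf g_v$. The claimed fit adds to it $1-\lambda$ times

$$\tau\mathbf w_v+\zeta\mathbf n=\zeta\varepsilon(1+\varepsilon)\mathbf g_v+(\tau-\zeta\varepsilon^2/\rho^2)\mathbf w_v,$$

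whose coefficients are positive. This verifies (1). Substitution in (2) gives

$$\Psi(\lambda)-\Psi(1)=(1-\lambda)\Big[\tau\big(2V-(1+\lambda)\tau\big)-(1+\lambda)\zeta^2\|\mathbf n\|^2\Big]>0 .$$

(iv) For $\lambda<\varepsilon$, condition (1) gives $\langle\mathbf r_v,\mathbf w_v\rangle\le\lambda\tau<\varepsilon$. Therefore $\Psi(\lambda)\ge-2V\varepsilon>\Psi(1)$.

*Step 3: the final fit.* At $\lambda=1$, the fit $(\tau/\varepsilon^2)\mathbf c$ and its residual $\varepsilon\mathbf c+\rho\mathbf a$ satisfy (1) for the data $\mathbf y$. Thus $(\mathbf y,\mathbf w)$ is a witness whenever $c_1<c_2$. To arrange this, start from the orthonormal pair

$$\mathbf a_0:=\ell_2^{-1}(1/\alpha_1,-1/\alpha_2,0,\dots,0)^\top,\qquad \mathbf c_0:=(\alpha_1+\alpha_2)^{-1/2}(1,1,0,\dots,0)^\top,$$

and set $\mathbf a=\mathbf a_0\cos\phi+\mathbf c_0\sin\phi$ and $\mathbf c=\mathbf c_0\cos\phi-\mathbf a_0\sin\phi$ for a small angle $\phi>0$.

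*Step 4: the instance.* Put $q:=\rho^2\sigma_*^2/(V-1)^2$ and $x:=\rho/(q\ell_2)$. Choose $\theta_0$ so that $\mu=\rho\mathbf a_0+H\mathbf c_0+x\mathbf e$. Then $\Delta_2=x(s_2^2+q\ell_2^2)$, and

$$\lim_{\phi\downarrow0}J(\mathbf y,\mathbf w)=\frac12\Big[x^2s_2^2+\frac{(V-1)^2}{\sigma_*^2}\Big]=\frac{\Delta_2^2}{2(s_2^2+q\ell_2^2)} .$$

The gap $\Delta_2$ does not depend on $\varepsilon$, while the other gaps tend to infinity as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that system 1 is the best and $k=2$ attains the minima in both $\Gamma(0)$ and $\Gamma(\kappa\sigma_*^2)$. By Lemma 2, the infimum in the theorem is at most

$$\frac{s_2^2+\kappa\sigma_*^2\ell_2^2}{s_2^2+q\ell_2^2}.$$

This tends to one as $\rho^2\uparrow2V$. Theorem 1 gives the reverse inequality. ∎

In these examples, the folds disagree only about systems 3 and 4, which are far from the best. Making those two systems noisier drives the worst-case ratio $\gamma_{\rm CV}/\gamma_{\rm LS}$ to zero.

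Ahn, Shin, and Zheng (2024) suggest comparing the LASSO with ridge regression. Under cross-validation, the two methods have different worst cases.

**Proposition 1** Suppose that $K\ge4$, the variances are equal, and the penalty is $\frac\lambda2\|\theta\|_2^2$. Then $\inf_{\mathbf X,\theta_0}\gamma_{\rm CV}/\gamma_{\rm LS}=(1-1/V)^2$.

*Proof.* The ridge residual is $\mathbf M\mathbf y$, where $\mathbf M$ is self-adjoint with spectrum in $[0,1]$. Hence

$$\Psi(\lambda)=\|\mathbf r\|^2+\operatorname{avg}\langle\mathbf w_v,(\mathbf M^2-2V\mathbf M)\mathbf w_v\rangle\ge\|\mathbf r\|^2-(2V-1)\omega^2 .$$

The proof of Theorem 1 now applies with $2V-1$ in place of $2V$, which gives the lower bound.

For sharpness, keep the vectors $\mathbf a,\mathbf c,\mathbf b_k,\mathbf w_v$ above, but use the features $\varepsilon\mathbf a,\mathbf b_3,\dots,\mathbf b_K,\mathbf c/\varepsilon$. Let $\mathbf y=\rho\mathbf a+H\mathbf c$, where $0<\rho^2<2V-1$ and $H$ is large and fixed. Then

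$$\Psi(\lambda)=m_a^2\rho^2+m_b^2-2Vm_b+m_c^2H^2,\qquad (m_a,m_b,m_c):=\Big(\frac\lambda{\lambda+\varepsilon^2},\frac\lambda{\lambda+1},\frac\lambda{\lambda+\varepsilon^{-2}}\Big).$$

As $\varepsilon\downarrow0$, we have $\Psi(1/\varepsilon)\to\rho^2+1-2V<0$. Along any sequence of minimizers, $m_b$ is therefore bounded away from zero, so $m_a\to1$. Since $m_b^2-2Vm_b\ge1-2V$, comparison with $\Psi(1/\varepsilon)$ also gives $m_c\to0$.

The final fits thus converge to $H\mathbf c$. For each small $\phi>0$, the data are a witness once $\varepsilon$ is small enough. Lemma 2 holds for ridge regression with the same proof. Repeating Step 4 and letting $\rho^2\uparrow2V-1$ completes the argument. ∎

### 4.3 Strict Loss for Almost Every Design

The designs in Theorem 2 are specially constructed, but some loss occurs for almost every design. To locate it, consider the set of two-way ties

$$D:=\{\mathbf m\in\mathbb R^K:m_1=m_2>m_k\text{ for all }k\ge3\}.$$

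For $\mathbf m\ne0$, the set $F:=\partial h(\mathbf m)$ is a proper face of $Q$. The vertices of $Q$ outside $F$ remain strictly suboptimal in directions close to $\mathbf m$. Hence there is $\delta\in(0,\|\mathbf m\|)$ such that

$$\partial h(\mathbf m+\mathbf z)=\operatorname*{argmax}_{\mathbf u\in F}\langle\mathbf u,\mathbf z\rangle\qquad\text{whenever }\|\mathbf z\|\le\delta. \tag{6}$$

We denote the point of smallest norm in $F$ by $\mathbf u^\circ$. This is the minimal-norm certificate of Duval and Peyré (2015).

**Theorem 3** Let $d\ge K\ge3$, and fix the allocation, the variances, and $V\ge2$. For Lebesgue-almost every $\mathbf X$, there is a nonempty open set of parameters $\theta_0$, each with a unique best system, on which $\gamma_{\rm CV}<\gamma_{\rm LS}$.

*Proof. Step 1: a tie at which $h$ has a kink.* Suppose that $\partial h$ were a singleton at every point of $D$. By (6), it would be locally constant, and hence constant on the convex set $D$. Then $h$ would agree with a linear function on the closure of $D$. That closure contains both $\pm(1,\dots,1)^\top$, where $h$ is positive, which is a contradiction. We may therefore fix $\mathbf m\in D$ for which $F$ is not a singleton.

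The point $\mathbf u^\circ$ lies in the relative interior of some proper face of $Q$ and minimizes the norm on the affine hull of that face. It thus has the form

$$\mathbf u^\circ=\sum_{j\in L}(\mathbf G_L^{-1}\mathbf s)_j\,\mathbf f_j,$$

where $L$ indexes a nonempty, linearly independent set of features, $\mathbf G_L$ is their Gram matrix, and $\mathbf s$ is a sign vector.

For fixed $(L,\mathbf s)$, the difference $u_1^\circ-u_2^\circ$ is a rational function of $\mathbf X$. It is not identically zero, as one sees by taking orthonormal features whose signed sum is parallel to $\mathbf a_0$. There are finitely many pairs $(L,\mathbf s)$, so $u_1^\circ\ne u_2^\circ$ outside a null set of designs. Exchanging the labels 1 and 2 if necessary, assume that $u_1^\circ>u_2^\circ$.

*Step 2: a witness at the tie.* Let $\mathbf z$ be a small positive multiple of the difference of two distinct points of $F$. Set $\mathbf w_1=\mathbf z$, $\mathbf w_2=-\mathbf z$, and $\mathbf w_v=0$ otherwise. Take $\mathbf z$ so small that $3\sqrt V\omega<\delta/2$.

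For the data $(\mathbf m,\mathbf w)$, the vectors $\mathbf r_v(\lambda)/\lambda$ lie in $Q$, and their limit points as $\lambda\downarrow0$ lie in $\partial h(\mathbf m+\mathbf w_v)$. By (2) and (6),

$$\lim_{\lambda\downarrow0}\frac{\Psi(\lambda)}\lambda=-2\Big(\max_{\mathbf u\in F}\langle\mathbf u,\mathbf z\rangle-\min_{\mathbf u\in F}\langle\mathbf u,\mathbf z\rangle\Big)<0 .$$

Every minimizer $\lambda$ is therefore positive. By Lemma 1(a), its final fit $\mathbf m-\mathbf r$ is within $\delta$ of $\mathbf m$, so $\lambda$ is finite. By (6), $\mathbf r/\lambda$ minimizes $\langle\cdot,\mathbf r\rangle$ over $F$, which is the optimality condition for $\mathbf r/\lambda=\mathbf u^\circ$. The final fit is thus $\mathbf m-\lambda\mathbf u^\circ$, and $(\mathbf m,\mathbf w)$ is a witness. By Lemma 2, $(\mathbf m+\eta\mathbf e,\mathbf w)$ is also a witness for some $\eta>0$ with $\eta\|\mathbf e\|<\delta/2$.

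*Step 3: rescaling.* For $t\in(0,1]$, consider the data $(\mathbf m+t\eta\mathbf e,t\mathbf w)$. By Lemma 1(a) and (c), any parameter with $\Psi\le0$ puts the final fit and all training fits within $t\delta$ of $\mathbf m$. By (6), dilating about $\mathbf m$ within the $\delta$-ball leaves $\partial h$ unchanged.

The map $\lambda\mapsto t\lambda$ is therefore a bijection between the sets $\{\Psi\le0\}$ for the original and rescaled data. It multiplies $\Psi$ by $t^2$ and $\mathbf p-\mathbf m$ by $t$. Hence the rescaled data are a witness as well.

Now let $\mu=\mathbf m+x\mathbf e$, with $x>0$ so small that $\gamma_{\rm LS}=x^2s_2^2/2$. For small $t$,

$$J(\mathbf m+t\eta\mathbf e,t\mathbf w)=\tfrac12s_2^2(x-t\eta)^2+O(t^2)<\gamma_{\rm LS}.$$

For a fixed such $t$, both $J$ and $\gamma_{\rm LS}$ are continuous in $\mu$. The inequality thus holds on a neighborhood of $\mu$, and Lemma 2 completes the proof. ∎

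### 4.4 The One-Standard-Error Rule and the Choice of Folds

We finally consider a tie $\mathbf m\in D$ that is *regular*, meaning that $\partial h(\mathbf m)=\{\mathbf u\}$ with $u_1\ne u_2$.

For almost every design, almost every point of $D$ is regular. Indeed, if $\partial h(\mathbf m)$ contains distinct points $\mathbf u$ and $\mathbf u'$, then a minimum-$\ell_1$ representation of $\mathbf m$ uses only features orthogonal to $\mathbf u-\mathbf u'$. Thus $\mathbf m$ lies in one of finitely many proper subspaces spanned by features. If no feature has equal first and second entries, each of these subspaces meets $D$ in a relatively null set. The condition $u_1\ne u_2$ follows from Step 1 in the proof of Theorem 3.

**Theorem 4** Fix the design, the allocation, the variances, and $V\ge2$. Let $\mathbf m$ be a regular tie, and put $\beta:=(u_1-u_2)/\|\mathbf u\|$ and $\nu:=\sum_k\alpha_k\sigma_k^4$. Consider $\mu=\mathbf m+\Delta\,\mathbf e/s_2^2$, for which $\Delta_2=\Delta>0$.

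(a) For all small $\Delta$, $\gamma_{\rm CV}=\gamma_{\rm LS}=\Delta^2/(2s_2^2)$.

(b) If $\beta<0$, then $\gamma_{\rm 1SE}=\gamma_{\rm LS}$ for all small $\Delta$.

(c) If $\beta>0$, then, as $\Delta\downarrow0$,

$$\gamma_{\rm 1SE}=(1+o(1))\,\frac{(V-1)\Delta^4}{4\nu\beta^4}.$$

*Proof. Step 1: localization.* Decrease $\delta$ in (6) so that systems 1 and 2 lead all others throughout the $\delta$-ball around $\mathbf m$. The function $\operatorname{se}$ is a seminorm, and $\operatorname{se}(z)\le\operatorname{avg}z$ when $z\ge0$. Since $\Psi(\hat\lambda)\le0$, writing $S=(S_1,\dots,S_V)$ gives

$$|\hat\xi-\operatorname{se}(S)|\le\operatorname{avg}\|\mathbf r_v(\hat\lambda)-V\mathbf w_v\|^2\le V^2\omega^2. \tag{7}$$

Let $\mathcal A$ be the event $\|\bar{\mathbf y}-\mathbf m\|+\omega+\sqrt{\operatorname{se}(S)}\le\delta'$, where $\delta'>0$ is a sufficiently small constant. Gaussian and chi-squared tail bounds give $\mathsf P(\mathcal A^c)\le e^{-c_0T}$ for large $T$, with the same $c_0>0$ for all small $\Delta$. The asserted rates are below $c_0$ when $\Delta$ is small, so $\mathcal A^c$ does not affect them.

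On $\mathcal A$, Lemma 1(b), Lemma 1(c), and (7) show that any $\lambda$ with $\Psi(\lambda)\le\hat\xi$ puts all fits within $\delta$ of $\mathbf m$. All residuals then equal $\lambda\mathbf u$, so $\Psi(\lambda)=\lambda^2\|\mathbf u\|^2$. Conversely, (6) verifies these residuals for every $\lambda\le\hat\xi^{1/2}/\|\mathbf u\|$.

Thus $\hat\lambda=0$ on $\mathcal A$, which proves (a). The one-standard-error parameter on $\mathcal A$ is $\hat\xi^{1/2}/\|\mathbf u\|$, and that rule makes a false selection exactly when

$$\bar y_1-\bar y_2\le\beta\,\hat\xi^{1/2}. \tag{8}$$

*Step 2: the case $\beta<0$.* Here (8) implies $\bar y_1\le\bar y_2$, so $\gamma_{\rm 1SE}\ge\gamma_{\rm LS}$. For any $\eta>0$, condition (8) follows from the two independent events $\bar y_1-\bar y_2\le-\eta$ and $\beta^2(\operatorname{se}(S)+V^2\omega^2)\le\eta^2$. The first has rate $(\Delta+\eta)^2/(2s_2^2)$, and the second has probability tending to one. Letting $\eta\downarrow0$ proves (b).

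*Step 3: the case $\beta>0$.* The variable $(T/V)S_v$ is a sum of independent terms distributed as $\sigma_k^2\chi^2_{\alpha_kT/V-1}$. At speed $T/V$, its limiting cumulant generating function is $-\frac12\sum_k\alpha_k\log(1-2t\sigma_k^2)$. This function is finite near zero, lower semicontinuous, and essentially smooth.

By the Gärtner–Ellis theorem (Dembo and Zeitouni 2009, Theorem 2.3.6), $S$ satisfies a large deviations principle at speed $T$ with rate function $\operatorname{avg}I(S_v)$, where $I$ is the convex conjugate of that function. The function $I$ vanishes only at $\bar\sigma^2:=\sum_k\alpha_k\sigma_k^2$, and $I(\bar\sigma^2+z)=(1+o(1))z^2/(4\nu)$ as $z\to0$. For small $z>0$, the minimum of $\operatorname{avg}(S_v-\bar\sigma^2)^2$ subject to $\operatorname{se}(S)\ge z$ is $(V-1)z^2$. Hence the upper and lower rates of the event $\{\operatorname{se}(S)\ge z\}$ are both

$$(1+o(1))\frac{(V-1)z^2}{4\nu}\qquad\text{as }z\downarrow0. \tag{9}$$

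Put $z:=\Delta^2/\beta^2$ and fix $\eta\in(0,1)$. By (7), condition (8) follows from the three independent events

$$\operatorname{se}(S)\ge(1+\eta)z,\qquad V^2\omega^2\le\eta z,\qquad \bar y_1-\bar y_2\le\Delta .$$

The second has probability tending to one, and the third has probability $1/2$. Conversely, (7) and (8) imply that

$$\operatorname{se}(S)\ge(1-\eta)^2z\qquad\text{or}\qquad \bar y_1-\bar y_2-\beta V\omega\le(1-\eta)\Delta .$$

By the concentration argument in Theorem 1, the latter event has rate at least $c_1\eta^2\Delta^2$, where $c_1>0$ does not depend on $\Delta$. For small $\Delta$, this exceeds the rate of the former event.

It follows from (9) that, as $\Delta\downarrow0$, every limit point of the ratio of $\gamma_{\rm 1SE}$ to $(V-1)z^2/(4\nu)$ lies in $[(1-\eta)^4,(1+\eta)^2]$. Letting $\eta\downarrow0$ proves (c). ∎

**Choosing the Tuning Rule.** Within our model, the results give the following guidance.

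1. Under a common variance, $V\ge2/\varepsilon$ folds lose at most a fraction $\varepsilon$ of the least-squares rate. Any number of folds that grows to infinity with the budget loses nothing.
2. Under unequal variances, the guarantee depends on the noisiest system, even if that system is not competitive. The allocation that maximizes the guarantee is the Glynn–Juneja allocation for the variances $\sigma_k^2+\kappa\sigma_*^2$.
3. With a fixed number of folds, the one-standard-error rule is unsafe for separating close competitors. On one side of every regular tie, its rate is a vanishing fraction of the least-squares rate.

## 5 CONCLUDING REMARKS

For Gaussian noise, linearly independent feature vectors, and a static allocation, stratified cross-validation keeps none of the improvement in decay rate that a well-chosen LASSO can provide. With a common variance and at least four systems, its worst-case loss relative to least squares is exactly the fraction $2V/(V^2+1)$. This is about 38% for five folds and 20% for ten. The comparison concerns exponents, and it does not rule out gains at small budgets.

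Several questions remain. Our extremal designs use features of very different scales, and we have not determined the sharp constant for standardized features or for $K\le3$. Lemma 1 is deterministic, so it also applies to non-Gaussian noise, but the resulting sharp rates are unknown. Finally, one could hold out entire systems instead of samples. The unpenalized fit would then no longer reproduce the held-out means automatically, and it would be useful to know whether such a rule can retain the advantage of the LASSO on sparse instances.
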